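# Fixed-charge flows beyond paths and stars: a classification by excluded minors

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fixed-charge transportation is polynomially solvable on a path and NP-hard on a star. We ask what separates the two in general networks. In the single-commodity capacitated fixed-charge flow problem, mark the arcs that have a setup variable, and let the marked graph range over a minor-closed class. For the pure problem, which has no unit flow costs, exactly three cases occur.

If the number of marked arcs in a minimal cut is bounded, the problem is polynomially solvable. If the class contains all fully marked grids, or all grids joined to an extra node by marked edges, the problem is strongly NP-hard. In every other class it is NP-hard but solvable in pseudo-polynomial time. The same three cases determine, without any complexity assumption, whether the convex hull of feasible setup vectors has a polynomial or a pseudo-polynomial extended formulation. The pseudo-polynomial algorithm also allows unit costs on the marked arcs and on the arcs incident with a fixed number of nodes.

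**Keywords:** mixed-integer programming, fixed-charge network flow, transportation, extended formulation, graph minors.

**MSC Classification:** 90C11, 90C27, 90C35, 68Q25, 05C83.

## 1 Introduction

An instance of the capacitated fixed-charge network flow problem (FCN) consists of a directed graph $G=(V,E)$ with integer net demands $b_v$, capacities $u_e\ge0$ and unit costs $c_e$. A set $F\subseteq E$ of *design arcs* is given, and $e\in F$ can be used only after paying a fixed charge $f_e$. The other arcs are already in place. Writing $\partial x(v)$ for the inflow minus the outflow at $v$, the problem is

$$\min\ \sum_{e\in E}c_ex_e+\sum_{e\in F}f_ey_e, \tag{1}$$

$$\partial x=b, \tag{2}$$

$$0\le x_e\le u_e\quad\forall e\in E\setminus F, \tag{3}$$

$$0\le x_e\le u_ey_e,\quad y_e\in\{0,1\}\quad\forall e\in F. \tag{4}$$

Let $Y$ be the set of *feasible designs*, the vectors $y$ for which (2)–(4) has a solution. The instance is *pure* if $c=0$. It has *$h$ hubs* if some $h$ nodes meet every arc of $E\setminus F$ with nonzero unit cost. We put $n=|V|+|E|$ and $U=1+\sum_v|b_v|+\sum_eu_e$.

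Fixed-charge transportation is a special case of FCN. On a star it is the single-node flow set [PvRW85], which contains the knapsack problem. On a path, Van Vyve [VV10] gives a polynomial algorithm, compact formulations and the convex hull, and asks how such results extend to other graph structures.

Several extensions and related results are known. Angulo and Van Vyve [AVV17] solve the problem on trees in pseudo-polynomial time. The path model also belongs to the dual network sets of Conforti et al. [CDSEW09], over which Zambelli [Zam26] has recently shown how to optimize in polynomial time. Erickson, Monma and Veinott [EMV87] treat uncapacitated planar networks with all demands on few faces. Ahmed et al. [AHLN16] classify grids by the number of rows, the number of distinct capacities and the position of the demands. We know of no earlier classification of network structures that allows arbitrary capacities and demands.

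To give one, we regard $(G,F)$ as an undirected multigraph in which the edges of $F$ are *marked*. A *minor* is obtained by deleting nodes or edges, contracting edges and unmarking edges. Three families play a role:

- the bundle $B_k$ has two nodes joined by $k$ marked edges;
- $\Gamma_k$ is the $k\times k$ grid with every edge marked;
- $\Lambda_k$ is the unmarked $k\times k$ grid with one more node, joined to every grid node by a marked edge.

A marked graph has a $B_k$ minor exactly when some *bond* (minimal nonempty cut) contains at least $k$ marked edges. For $k\ge2$, both $\Gamma_k$ and $\Lambda_k$ have a $B_k$ minor.

**Theorem 1** *Let $\mathcal C$ be a minor-closed class of marked graphs, fix $h$, and consider the instances with $(G,F)\in\mathcal C$.*

*(i) If $\mathcal C$ omits some $B_k$, then pure FCN is solvable in polynomial time, and $\operatorname{conv}(Y)$ has an extended formulation of size $n^{O(1)}$.*

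*(ii) If $\mathcal C$ contains every $B_k$ but omits some $\Gamma_k$ and some $\Lambda_k$, then pure FCN is NP-hard, and $\operatorname{conv}(Y)$ can require extended formulations of superpolynomial size. However, FCN with $h$ hubs is solvable in time polynomial in $U$ and the input size, and $\operatorname{conv}(Y)$ has an extended formulation of size $(nU)^{O(1)}$.*

*(iii) If $\mathcal C$ contains every $\Gamma_k$ or every $\Lambda_k$, then pure FCN is strongly NP-hard, and there are no extended formulations of size $(nU)^{O(1)}$ for $\operatorname{conv}(Y)$ in general.*

*The positive statements of (ii) also hold in case (i). The exponents depend on $\mathcal C$ and $h$.*

Thus, unless P = NP, the pure problem is hard on a minor-closed class exactly when the class contains the knapsack problem in the form of bundles.

**Example 1** *Write a transportation problem as an FCN by marking the depot-client edges and joining one extra node to all depots and clients. On a path, the side of a bond that avoids the extra node is a subpath. Every bond then has at most two marked edges, and we are in case (i). A star with $k$ clients has a $B_k$ minor.*

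*Case (i) also contains all planar networks whose design arcs lie on the boundaries of a fixed number of faces, since a bond meets each face boundary at most twice. These networks have unbounded treewidth and may have demands at every node.*

Part (i) does not allow unit costs, so it does not contain the algorithm of [VV10] for arbitrary profits. Our formulations concern the variables $y$ only.

The proof uses the structure theorem of Protopapas, Thilikos and Wiederrecht [PTW25], which reduces the problem to networks drawn on a surface, with the design arcs near a few holes and with a few extra nodes joined to the rest arbitrarily. Such networks have no small separators. We show that any flow can nevertheless be rerouted so that the network splits along cuts on which nearly all flow values are known in advance.

Several ingredients are borrowed. Flows are related to shortest dual paths in [Has81, MN95] and to homology classes of dual walks in [CEN12]. Dynamic programming over separators made of shortest paths is used by Marx and Pilipczuk [MP22], and we use the tree-cotree decomposition [Epp03]. Conditions like ours have been used for different problems: a bound on bonds in [AFJ+25], and excluded rooted grids in [BCW26].

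Section 2 proves the lower bounds and relates $\Gamma_k$ and $\Lambda_k$ to rooted grids. Section 3 proves the rerouting result on a surface, and Section 4 extends it to all networks that omit $\Gamma_k$ and $\Lambda_k$. Section 5 derives the algorithms and formulations. Section 6 lists open questions.

**Notation.** We write $\delta(S)$ for the arcs with exactly one end in $S$, and $x|_X$ for $x$ set to zero outside $X$. A *partition tree* of a set is a binary tree of subsets, with the whole set at the root, in which each inner set is the disjoint union of its two children. A list is *short* if it has $n^{O(1)}$ entries and can be computed in polynomial time. Constants in $O(\cdot)$ depend only on the parameters declared fixed.

## 2 The three obstructions

**Proposition 2** *The negative statements of Theorem 1 hold.*

**Proof.** On a bundle with demand $D$ we have $Y=\{y:\sum_eu_ey_e\ge D\}$, a complemented knapsack set. Optimizing over it is NP-hard, and its convex hull can have extension complexity $2^{\Omega(\sqrt k)}$ [PVV13].

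Vertex cover is NP-hard on planar graphs [GJS76], and the associated polytope can have extension complexity $2^{n^{\Omega(1)}}$ [AT15]. Given a plane graph $P$ with $m$ edges, we build two instances whose feasible designs are the vertex covers of $P$. Both have a node for each vertex $v$, a node of demand 1 for each edge $e$, and an unmarked arc $(v,e)$ for each incidence. All capacities equal $m$.

In the first instance, add a source of supply $m$ with a design arc to each $v$. This is a minor of some $\Lambda_k$, since every planar graph is a minor of a grid.

In the second, add a node for each face of $P$, and unmarked arcs from each $e$ to its incident faces. Order the faces so that each one after the first shares an edge with an earlier one. Give the first face supply $m$, and add a design arc to each $v$ from its earliest incident face. This network is planar, hence a minor of some $\Gamma_k$.

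In both instances a feasible design is a vertex cover, and in the first the converse is clear. For the second, take a vertex cover. If the first $i$ faces can be reached from the source, so can every edge on them, through its covering vertex, and therefore so can face $i+1$. Hence all edges can be reached. ■

Call the ends of marked edges *red*. A grid minor is *red* if each of its branch sets contains a red node.

**Proposition 3** *Let $k\ge2$. If $G$ is 2-connected and has a red grid minor of side $3k(2k-1)$, then $(G,F)$ has a $\Gamma_k$ or a $\Lambda_k$ minor.*

**Proof.** Enlarge the branch sets until they partition $V$. Divide the grid into $(2k-1)^2$ squares of side $3k$, and each square into $k^2$ tiles of side 3.

Let $C$ be the central branch set of a tile. We claim that some path through a marked edge, with all its inner nodes in $C$, joins a grid neighbour $C'$ of $C$ to a branch set $C''\notin\{C,C'\}$. This is clear if a marked edge leaves $C$. Otherwise a marked edge lies inside $C$, and by 2-connectivity two disjoint paths lead from its ends out of $C$. So $C$ splits into two connected sets, joined by the marked edge and each adjacent to another branch set. One of them is adjacent to at least two grid neighbours of $C$, which lets us choose $C'\ne C''$.

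Suppose that, in some square, every tile has $C''$ outside the square. Contract the complement of the square to one node, contract the eight outer branch sets of each tile to one node, and shorten each path to a marked edge. This gives $\Lambda_k$.

Otherwise every square has a tile whose $C''$ is in the square. The square remains 2-connected when $C$ is deleted. By Menger's theorem, any two branch sets on its boundary are therefore joined, inside the square, by a path through a marked edge. Contract the squares whose two coordinates are odd, and join adjacent ones by such paths through the squares between them. This gives $\Gamma_k$. ■

## 3 Building blocks: flows on a surface

In this section $g$, $r\ge1$, $a$ and $\Delta$ are fixed. Let $\Sigma$ be a connected surface, orientable or not, obtained from a closed surface of Euler genus at most $g$ by removing $r$ disjoint discs, the *holes*. Let $H$ be a simplicial triangulation of $\Sigma$ with degrees at most $\Delta$.

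Some pairwise nonadjacent interior vertices of degree 3 are called *cells*, and their edges are called *legs*. The other vertices are *joints*. The three joints next to a cell are pairwise adjacent. Let $Z$ be the set of joints on the boundary of $\Sigma$.

Form a digraph $N$ by orienting $H$ and substituting an arbitrary connected digraph for each cell, so that every edge of $H$ is one arc of $N$. Add at most $a$ *apex nodes*, and any number of *apex arcs* directed from them to nodes of $N$. Every arc has integer bounds $l_e\le u_e$ of either sign, and only apex arcs have costs. We call the result a *surface network*, and $n$ now denotes its size.

A *flow* is an integer vector within the bounds that meets prescribed demands $\partial x(v)=b_v$ for $v\in V(N)\setminus Z$. Nothing is required at $Z$ or at the apex nodes. A *segment* is a set of arcs of $N$, at most two of them on the boundary, together with a value for each. A flow *obeys* the segment if it takes these values.

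**Proposition 4** *Every surface network has a short list of segments with the following property. For every flow $\bar x$ there are a flow $x^*$, with $\partial x^*=\partial\bar x$ and $cx^*\le c\bar x$, and a partition tree of $V(N)$ such that*

*(a) each leaf contains at most one node of $Z$;*

*(b) for each set $W$ of the tree, $\delta_N(W)$ is the symmetric difference of $O(1)$ listed segments obeyed by $x^*$ and $O(1)$ single arcs.*

The list does not depend on $\bar x$. The proof occupies the rest of the section. We begin with a standard topological fact.

**Lemma 5** *Let two disjoint trees be drawn in $\Sigma$. If points $p_1,q_1,\dots,p_j,q_j$ occur in this order around a hole, with the $p_i$ in one tree and the $q_i$ in the other, then $j\le2g+2$.*

**Proof.** Inside the hole draw a point $o$, and points $o_i$ joined to $o$, $p_i$ and $q_i$. Contracting the trees embeds $K_{3,j}$ in the closed surface. Euler's formula gives $3j\le2(j+3)-4+2g$. ■

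### 3.1 Prices and contours

Replace the cost of the $i$-th apex arc $e$ by $Lc_e+2^i$, with $L$ sufficiently large. Different sets of apex arcs then have different total costs, and optimality for the new costs implies optimality for the old ones.

Given $\bar x$, let $x$ be a cheapest flow with $\partial x=\partial\bar x$, and let $\lambda$ be optimal node potentials. For an apex arc $e$ with tail $s$, let $\theta_e\in\{1,\dots,m\}$ be the rank of $\lambda_s+c_e$ among all these numbers, with equal numbers receiving equal ranks. The possible vectors $\theta$ form a short list, because they correspond to the faces of an arrangement of $O(n^2)$ hyperplanes in dimension at most $a$.

An apex arc is *tied* if it shares its rank with another. There are at most $2a$ tied arcs. Indeed, let each tied arc join its tail to its rank in a bipartite multigraph. A cycle would give two different sets of arcs of equal cost. So this multigraph is a forest, and every rank in it has degree at least two.

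Define the *price* $\pi(v)$ of $v\in V(N)$ as the largest $\theta_e$ such that $x_e>l_e$ and the head of $e$ can be reached from $v$ in the residual graph of $x$ on $N$. If there is no such $e$, put $\pi(v)=0$. Regard the tail of an apex arc $e$ as having price $\theta_e$. Then, for every arc,

$$\pi(\text{head})>\pi(\text{tail})\ \Rightarrow\ x_e=u_e,\qquad \pi(\text{head})<\pi(\text{tail})\ \Rightarrow\ x_e=l_e. \tag{5}$$

Only one violation is not excluded by the definition: an apex arc $e$ with $x_e<u_e$ whose head has price $\theta_{e'}>\theta_e$. But potentials do not increase along residual arcs of $N$, so complementary slackness gives $\lambda_s+c_e\ge\lambda_{s'}+c_{e'}$, where $s'$ is the tail of $e'$. This is a contradiction.

A *level* is a number $t\in\{\frac12,\frac32,\dots,m-\frac12\}$. Put $S_t=\{v:\pi(v)>t\}$. For $S\subseteq V(N)$, count the tail of an apex arc $e$ as lying in $S$ exactly when $\theta_e>t$, and define the submodular cut function

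$$\kappa_t(S)=\sum_{e\text{ entering }S}u_e-\sum_{e\text{ leaving }S}l_e-b(S\setminus Z).$$

For $I\subseteq Z$, let $S(t,I)$ be the smallest minimizer of $\kappa_t$ subject to $S\cap Z=I$. A minimum cut computation finds it from $\theta$, $t$ and $I$. Flow conservation gives

$$\sum_{e\text{ entering }S}(u_e-x_e)+\sum_{e\text{ leaving }S}(x_e-l_e)=\kappa_t(S)-\partial x(S\cap Z)+\sum_{\theta_e>t}x_e. \tag{6}$$

The left side is nonnegative and vanishes at $S_t$. By the definition of $\pi$, every set at which it vanishes contains $S_t$. Hence $S_t=S(t,S_t\cap Z)$.

Call a flow $x'$ *equivalent* to $x$ if $\partial x'=\partial x$ and the two agree on the apex arcs. By (6), every equivalent flow satisfies (5) with the same prices.

Give each cell, as a vertex of $H$, the median price of its three joints, and extend the prices linearly over the triangles. A *contour* is a component of the set where this function equals a level $t$. Contours are disjoint simple curves. Each is either closed or *open*, with both ends on the boundary. At a given level, at most one leg of each cell is crossed.

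Suppose that a contour of level $t$ crosses the edge $e$. If $e$ is not a leg, put $K(e,t)=\{e\}$. If it is a leg, let $K(e,t)$ be the arcs of $\delta_N(S_t)$ with an end in its cell. A *contour segment* is the union of these sets over consecutive crossings of one contour, with the values given by (5).

**Lemma 6** *There is a short list that contains every contour segment, for every $\bar x$.*

**Proof.** Consider a contour of level $t$. Let $\Sigma^+$ and $\Sigma^-$ be the adjacent components of the sets where the price is above and below $t$. By Lemma 5, some union $I$ of $O(1)$ boundary intervals contains $Z\cap\Sigma^+$ and misses $Z\cap\Sigma^-$. Put $S'=S(t,I)$ and $\kappa=\kappa_t$.

Let $C$ consist of the nodes of $S_t$ that are joints in $\Sigma^+$ or lie in a cell next to such a joint. Define $D\subseteq V(N)\setminus S_t$ from $\Sigma^-$ in the same way, and put $\bar D=V(N)\setminus D$. No arc joins $C$ to $S_t\setminus C$, and no arc joins $D$ to $\bar D\setminus S_t$.

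The set $J=C\setminus S'$ misses $Z$. If it is nonempty, the minimality of $S_t$ gives

$$\kappa(C\cap S')-\kappa(C)=\kappa(S_t\setminus J)-\kappa(S_t)>0.$$

Submodularity then gives $\kappa(C\cup S')<\kappa(S')$, which is impossible. Similarly, $J'=D\cap S'$ misses $Z$, and

$$\kappa(\bar D\cup S')-\kappa(\bar D)=\kappa(S_t\cup J')-\kappa(S_t)\ge0.$$

Submodularity gives $\kappa(S'\setminus J')\le\kappa(S')$, so $J'$ is empty.

Thus $S'$ and $S_t$ agree on all joints of the triangles met by the contour. These include the three joints of any cell whose leg is crossed. The two sets also agree inside such a cell, where both are the smallest minimizer of the same function.

The contour and its sets $K(e,t)$ can therefore be read from $S'$: put each cell on the side of the majority of its joints, and follow the edges whose ends are on different sides. We list all runs of consecutive crossings obtained in this way, over all $\theta$, $t$ and $I$. ■

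**Lemma 7** *One can select all open contours and at most $g+r$ closed contours so that the following holds. Each component $R$ of $\Sigma$ minus the selected contours has an integer $p(R)$ such that all joints of $Z\cap R$ have price $p(R)$, and all open contours bordering $R$ have level $p(R)\pm\frac12$.*

**Proof.** Form a graph whose vertices are the components of $\Sigma$ minus the closed contours, and whose edges are the closed contours. The contours outside a spanning tree do not jointly separate $\Sigma$, so there are at most $g$ of them. At most $r$ vertices meet the boundary. Choose a spanning forest with exactly one such vertex in each tree, and select the closed contours outside it.

Each $R$ then consists of one component of $\Sigma$ minus all contours, together with subtrees that contain no boundary point and no open contour. On that one component the price lies strictly between $p-\frac12$ and $p+\frac12$ for some integer $p$. ■

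We call these components $R$ *regions*.

### 3.2 Reference flows

We next show that, as seen from one region, almost all apex values can be computed in advance.

A *reference* is a triple $\rho=(\theta,p,Q)$, where $p\in\{0,\dots,m\}$ and $Q$ is a family of at most $g+r$ segments from Lemma 6. Let $x^\rho$ minimize $\sum(\theta_e-p)x_e$, summed over the apex arcs, among all flows obeying $Q$. References that admit no flow are discarded. The others, with their flows, form a short list.

An apex arc is *exceptional* for $\rho$ if it is tied or has rank $p$. There are at most $2a+1$ such arcs. A joint or cell is exceptional if it contains the head of one. The reference *of a region* $R$ has $p=p(R)$, and $Q$ consists of the selected closed contours.

**Lemma 8** *Let $x'$ be equivalent to $x$, and let $\rho$ be the reference of a region $R$. There is a flow $\tilde x$ that agrees with $x^\rho$ on all nonexceptional apex arcs, and agrees with $x'$ on all arcs that have an end at a joint of $R$ or in a cell whose three joints are in $R$.*

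**Proof.** Decompose $x'-x^\rho$ conformally into cycles and paths, breaking them at $Z$ and at the apex nodes. None of them uses an arc of $Q$. Adding any one of them to $x^\rho$ gives a flow that obeys $Q$, so it cannot lower the objective. By (5), prices never decrease along them.

If a path starts with an apex arc $e$ and ends with an apex arc $e'$, these two facts give $\theta_e\ge\theta_{e'}$ and $\theta_e\le\theta_{e'}$. Both arcs are then tied.

If a path starts with a nonexceptional apex arc $e$ and ends in $Z$, optimality gives $\theta_e>p$, so all its nodes have price above $p$. Likewise, a path from $Z$ that ends with a nonexceptional apex arc has all prices below $p$. Obtain $\tilde x$ from $x'$ by subtracting all paths of these last two kinds. It is a flow, and it agrees with $x^\rho$ as required.

It remains to show that these paths visit no joint of $R$. Consider one with prices above $p$; the other case is symmetric. Its end in $Z$ is outside $R$, by Lemma 7. If it visits $R$, then two consecutive joints on it satisfy $v\notin R$ and $v'\in R$. They are adjacent in $H$, and the edge $vv'$ is crossed by a selected contour bordering $R$.

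The level of this contour is at least $p+\frac32$, so the contour is closed. Whether the path uses $vv'$ or goes from $v$ to $v'$ through a cell, it uses an arc of that contour's segment. This arc belongs to $Q$, a contradiction. ■

### 3.3 Tight walks

Fix the apex values of a flow. The *range* of a leg is the interval of values it can take subject to the bounds and demands of its cell, including the bounds on the three legs. The range of any other edge of $H$ is $[l_e,u_e]$.

By the cut condition for flows [Gal57], three leg values extend into a cell exactly when they lie in their ranges and satisfy the conservation equation of the whole cell. Indeed, that equation reduces every cut inequality to one involving at most one leg. Adding an integer circulation of $H$, within the ranges, therefore produces an equivalent flow.

We identify an oriented triangle with the signed incidence vector $\varphi$ of its boundary. A *step* goes from $\varphi$ to an adjacent oriented triangle $\varphi'$, across their common edge $e$, where $\varphi_e=-\varphi'_e$. Its vector has the single nonzero entry $\varphi'_e$ at $e$. Its *slack* is the amount by which the flow on $e$ can move in that direction within its range.

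A *walk* $P$ is a sequence of consecutive steps. Its vector $\chi_P$ and its slack are the sums over its steps. It is *tight* if its slack is zero, and *closed* if it returns to its first triangle with the same orientation.

Let $M$ be the number of different steps, and give the $i$-th step weight $(M+1)^i$. The weight of a walk of at most $M$ steps determines the steps that it uses.

Fix a reference $\rho$. A walk is *regular* if it crosses no leg of an exceptional cell. Let $\mathcal V$ be the space of vectors on $E(H)$ that are conserved at every nonexceptional vertex outside $Z$. Two regular walks belong to the same *class* if they have the same first and last oriented triangles and $\chi_Pz=\chi_{P'}z$ for all $z\in\mathcal V$.

Among the walks of at most $M$ steps in a class, choose one of least slack for $x^\rho$ and, subject to this, of least weight. Call it *canonical*.

**Lemma 9** *The canonical walks form a short list.*

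**Proof.** The space $\mathcal V$ is spanned by the triangles, the unit vectors of the boundary edges, at most $g$ cycles, and $O(1)$ paths that connect the holes and the exceptional vertices. The product of $\chi_P$ with a triangle depends only on the ends of $P$, because entering and leaving cancel. Its product with a boundary edge is zero. Its product with each remaining generator is an integer in $[-M,M]$. So only $n^{O(1)}$ classes occur.

Appending a step respects both the classes and the order used to choose within them. Dynamic programming on the number of steps thus finds all canonical walks. ■

A canonical walk that crosses no edge twice defines a segment: its edges, with the values that would make it tight for the ranges of $x^\rho$. These segments, over all references, and those of Lemma 6 form the list of Proposition 4.

Let $\mathcal D$ be any set of triangles, none of which has a boundary edge, meets a selected contour, or shares an edge with a triangle that meets one. Call the edges of these triangles *active*. Each active edge lies in a region. If it is a leg, then all three legs of its cell lie in that region.

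We use two kinds of walks. Both cross only active edges and have all their intermediate triangles in $\mathcal D$, so each crosses edges of only one region.

- An *access walk* to an oriented triangle $\varphi$ of $\mathcal D$ starts outside $\mathcal D$ and ends at $\varphi$.
- Let $z$ be a circulation on the active edges of one region. A *$z$-walk* has $\chi_Pz\ne0$, and either has both ends outside $\mathcal D$ or is closed and lies in $\mathcal D$.

**Lemma 10** *Let $x'$ be equivalent to $x$. Let $P$ be a lightest tight access walk to $\varphi$, or a lightest tight $z$-walk. The edges of any subwalk of $P$ that crosses no edge twice can be partitioned into $O(1)$ listed segments obeyed by $x'$ and $O(1)$ single edges.*

**Proof.** The walk $P$ repeats no oriented triangle of $\mathcal D$, except when it closes. Otherwise it would split into a loop and a remainder, and one of these would be a lighter walk of the same kind. So $P$ has at most $M$ steps.

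Let $R$ be its region, and take $\rho$ and $\tilde x$ from Lemma 8. Only $O(1)$ edges are legs of exceptional cells. It therefore suffices to show that a regular subwalk $P_1$ has the same steps as the canonical walk $P_2$ of its class.

On active edges of $R$, the flows $x'$ and $\tilde x$ have the same values and ranges. So $P$ is tight for $\tilde x$. On edges crossed by regular walks, $\tilde x$ and $x^\rho$ have the same ranges, and their difference on $E(H)$ lies in $\mathcal V$. The difference between the slacks of $P_1$ and $P_2$ is thus the same for $\tilde x$ as for $x^\rho$. Since slacks are nonnegative, $P_2$ is tight for $\tilde x$ and is no heavier than $P_1$.

Suppose it is lighter. Replace $P_1$ by $P_2$ in $P$. This preserves the ends of $P$ and its product with every circulation. Break the new walk wherever it visits a triangle outside $\mathcal D$, cyclically if it is closed.

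In the first case, the last portion is an access walk to $\varphi$. In the second case, some portion has nonzero product with $z$ and is a $z$-walk. In both cases this portion crosses only active edges of $R$, so it is tight for $x'$. It is lighter than $P$, a contradiction. ■

### 3.4 Proof of Proposition 4

*Separating the contours.* Subdivide each edge of $H$ once between consecutive crossings by selected contours. In each triangle, add a chord between consecutive selected contours. Call the resulting graph $H'$, and count the holes among its faces. Its degrees are bounded. The selected contours are paths and cycles of its dual, disjoint except at the holes.

Give each edge of $H'$ a *label*, which is a set of arcs of $N$. A chord has the empty label. An edge $e$ of $H$ not crossed by a selected contour has label $\{e\}$. The portion of $e$ crossed at level $t$ has label $K(e,t)$.

We define a map $\mu:V(N)\to V(H')$ that fixes the joints. Going out from a cell, the price rises along at most one leg and falls along at most one. Start each node of the cell at the centre, and move it past exactly those selected crossings whose levels lie between the price of the centre and its own price.

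An edge of the three subdivided legs now separates the ends of an arc at this cell exactly when the arc is in its label. Hence, for $W'\subseteq V(H')$,

$$\delta_N(\mu^{-1}(W'))\text{ is the symmetric difference of the labels of }\delta_{H'}(W'). \tag{7}$$

Call a set of edges of $H'$ *simple* if the symmetric difference of its labels has the form required in Proposition 4(b). We construct an equivalent flow and a spanning forest of the dual of $H'$, with $O(1)$ roots, in which every path to a root is simple.

*Stage 1: contours.* Take as roots the holes and one face on each selected closed contour. Add every selected contour, without its last edge, to the forest. Then attach by a single edge every remaining triangle that is adjacent to a hole or to a triangle met by a selected contour. Let $\mathcal D$ be the set of triangles still outside the forest.

From now on $\mathcal D$ only shrinks, and we change the flow only by circulations on active edges. Edges already used are inactive, and every equivalent flow obeys the contour segments. So paths that are simple remain simple.

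*Stage 2: orientability.* Suppose that $\mathcal D$ cannot be oriented so that adjacent triangles give opposite directions to their common edge. Then there is a one-sided closed edge-walk on the active edges of one region. Let $z$ be its circulation.

The vector $z$ is not a linear combination of triangles of $\mathcal D$. If it were, going through the dual from a triangle outside $\mathcal D$ would show that all coefficients are integers. Then $z$ would be null-homologous modulo 2, which a one-sided curve is not. Choose an integer vector $\gamma$ on the active edges that is orthogonal to all triangles of $\mathcal D$ and has $\gamma z\ne0$.

Change the flow by a circulation on the active edges that maximizes $\gamma$ within the ranges. Let $\gamma'$ be the reduced objective for optimal integer potentials. It agrees with $\gamma$ on circulations of active edges. It is positive only on edges at the top of their range, and negative only on edges at the bottom.

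Draw $|\gamma'_e|$ strands across each active edge $e$. In each triangle $\varphi$ of $\mathcal D$ we have $\gamma'\varphi=0$, so the strands with $\gamma'_e\varphi_e>0$ can be paired with those with $\gamma'_e\varphi_e<0$. This gives tight walks whose vectors sum to $\gamma'$, each of them closed or with both ends outside $\mathcal D$. One of them is a $z$-walk.

Let $P$ be a lightest tight $z$-walk. If it visits a triangle of $\mathcal D$ in both orientations, let $P_0$ be a shortest subwalk between two such visits; this is a one-sided dual cycle. Otherwise let $P_0=P$, which is a dual path or cycle.

Add $P_0$ to the forest, except for its last edge, which we call *spare*. If $P_0$ lies entirely in $\mathcal D$, make its first triangle a root. Remove its triangles from $\mathcal D$. Its subpaths are simple by Lemma 10. Repeat until $\mathcal D$ can be oriented.

To bound the number of rounds, we show that $H'$ stays connected when the forest edges and spare edges are deleted. This holds after Stage 1, since a dual forest contains no cut. Suppose it first fails when $P_0$ is added. Then some cut consists of used edges and contains an edge of $P_0$.

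A cut meets each triangle in zero or two edges, and no edge used earlier is active. So the active edges of the cut are exactly those of $P_0$, and the vectors of all its steps point from the same side of the cut to the other. This is impossible if $P_0$ is one-sided. If $P_0=P$, it gives $\chi_Pz=0$, which is also impossible.

The dual graph of used edges therefore contains no nonempty cut of $H'$, so its cycle space over $GF(2)$ has dimension at most $g$. Each round either raises this dimension, adding at most one component, or merges two components. There are thus $O(1)$ rounds.

*Stage 3: the remaining triangles.* Orient $\mathcal D$ coherently. Add $\sum_{\varphi\in\mathcal D}\psi_\varphi\varphi$ to the flow, maximizing $\sum\psi_\varphi$ within the ranges. This is a bounded system of difference constraints, so it has an integer optimum. Let $x^*$ be the resulting flow.

Every $\varphi\in\mathcal D$ now has a tight access walk, since otherwise we could raise $\psi$ on all triangles that have none. Lightest tight access walks are unique and closed under taking prefixes, so they extend the forest to all of $\mathcal D$. By Lemma 10 they are simple.

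A path to a root consists of at most one access walk, one subpath from each round of Stage 2, one single edge and one portion of a contour. It is therefore simple.

*The partition tree.* Choose a spanning tree $\tau$ of $H'$ that avoids the forest edges. By Euler's formula, only $O(1)$ edges lie in neither $\tau$ nor the forest. A fundamental cut of $\tau$ thus has $O(1)$ edges outside the forest. As the cut is an even subgraph of the dual, its forest edges are the symmetric difference of the root paths from the ends of those edges. So every fundamental cut is simple.

Root $\tau$. Split each subtree into its top vertex and the union of its child subtrees, and then split off the child subtrees one at a time. Since degrees are bounded, the cut of each resulting set is the symmetric difference of $O(1)$ fundamental cuts. Taking preimages under $\mu$ gives (b), by (7). Each leaf contains at most one joint, which gives (a). ■

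## 4 From surfaces to general networks

A *part* of an FCN instance is a triple $(X,T,d)$ with $X\subseteq E$, $T\subseteq V$ and $d\in\mathbb Z^{V\setminus T}$. A vector $x$ *fits* it if $\partial(x|_X)(v)=d_v$ for all $v\notin T$. The set $X$ may meet the rest of the network in many nodes, but the amount exchanged is unknown only on $T$.

**Proposition 11** *Fix $k$ and $h$. Every instance with $h$ hubs and no red grid minor of side $k$ has a short list of parts, with $|T|=O(1)$, such that the following holds. For every integer solution $(\bar x,y)$ of (2)–(4) there are an integer solution $(x,y)$ with $cx\le c\bar x$ and a partition tree of $E$ such that*

*(a) each leaf has at most one design arc;*

*(b) each set $X$ of the tree belongs to a listed part that $x$ fits.*

We first state the structure theorem. A *$q$-near-embedding* of a graph $J$ consists of a set $A$ of at most $q$ apex nodes and a decomposition $J-A=J_0\cup J_1\cup\dots\cup J_r$, with $r\le q$, as follows.

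- $J_0$ is drawn in a surface of Euler genus at most $q$ with $r$ holes.
- The *vortices* $J_1,\dots,J_r$ are disjoint. The nodes that $J_i$ shares with $J_0$ are those on the boundary of hole $i$.
- $J_i$ has a path decomposition of width at most $q$. Its bags are indexed by these boundary nodes, in their order around the hole, and each boundary node lies in its own bag.

The *torso* at a node $t$ of a tree decomposition $(\beta_t)$ is the simple graph induced on $\beta_t$, with each intersection with a neighbouring bag made into a clique.

**Theorem 12** ([PTW25, Theorem 1.4] with one colour; see also [GPW26]) *For every $k$ there are a number $q$ and a polynomial algorithm that, given a graph with no red grid minor of side $k$, finds a tree decomposition in which neighbouring bags share at most $q$ nodes and every $t$ is of one of two types.*

*(A) $t$ is a leaf with neighbour $t'$, and $\beta_t\setminus\beta_{t'}$ has no red node.*

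*(B) The torso at $t$ comes with a $q$-near-embedding in which every red node is an apex or lies in a vortex. The same holds for all nodes of $\beta_t\cap\beta_{t'}$ whenever the branch at a neighbour $t'$ contains a red node outside $\beta_t$.*

**Proof of Proposition 11.** *Step 1: pieces.* Root the decomposition at a node of type (B). If there is none, the tree has two nodes, and we insert their intersection as a new bag. Add the hubs to all bags and apex sets. Add to each apex set the intersection with the parent bag. Whenever a boundary node becomes an apex, leave an isolated dummy node in its place.

Assign each arc to the highest bag that contains both its ends, and let $E_t$ be the arcs assigned to the subtree of $t$. We process the root and every $t$ for which $E_t$ contains a design arc. All these nodes have type (B).

Fix such a $t$. The *pieces* of $E_t$ are the single arcs assigned to $t$ and the sets $E_{t'}$ of its children. Outside $A$, each piece is attached to the others only through a clique of the torso, of size $O(1)$, which we call *its clique*. If a piece contains a design arc, its clique consists of vortex nodes or is empty.

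*Step 2: triangles.* We allow the surface to be disconnected. Suppose a triangle of $J_0$ does not bound a disc free of holes. Move its nodes to $A$, cut the surface along it, and cap the new boundaries with discs. Let $\sigma$ denote the Euler genus plus the number of holes of a component. The operation lowers the sum of $\max(2\sigma-1,0)$ over the components, so it happens $O(1)$ times.

Merge all pieces attached to a component without holes into one piece with an empty clique, and discard that component. Every triangle now bounds a unique disc without holes. Since $J_0$ is simple, these discs are nested or have disjoint interiors.

For each maximal disc, merge the pieces whose cliques meet its interior into one piece, whose clique is the bounding triangle, and erase the interior. No merged piece contains a design arc. Now every triangle of $J_0$ bounds a face. There is no $K_4$ in $J_0$, since its four faces would form a component without holes.

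*Step 3: the surface network.* We split nodes into copies, joined by a tree of *auxiliary arcs* with bounds $[-U,U]$. New copies have demand zero. Every solution extends uniquely to the auxiliary arcs.

First consider the pieces whose clique is nonempty and has no vortex node. Merge those with the same clique. Give each its own copies of its at most three clique nodes, joined to the originals by auxiliary legs. Draw it as a cell next to the node, along the edge or inside the face concerned. Its arcs with an end in $A$ become apex arcs, reversed if necessary.

The other pieces are called *items*. They are not drawn, but each is placed at its own boundary joint. Items with an empty clique are placed around one new hole.

For the remaining items we need a definition. The *leader* of a clique is a vortex member whose first bag comes last among the members in its vortex; if the clique has no vortex member, it is any member. Every member joined to the leader by a vortex edge lies in the leader's first bag.

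Consider an item with leader $z$. Call a member $v$ of its clique *remote* if $zv$ is an edge of $J_0$, and replace $v$ in the item by a copy $v^z$. The same copy is used by all items with leader $z$.

On the boundary of the hole, replace each boundary node $z$ by a *run* of consecutive new joints. The run has one *group* of joints for each edge $zv$ of $J_0$, in the order of these edges around $z$. The group contains $v^z$, which is joined to $v$ by an auxiliary arc drawn along $zv$. If $v$ is itself a boundary node, this arc ends instead at a further copy of $v$, in the group of $vz$ in the run of $v$. That copy is joined to $v$ by an auxiliary arc, treated as an item placed at the copy.

An item with leader $z$ and with remote members is placed in the group of $zv$, where $v$ is the leader of its remote members. An item without remote members is placed at the end of the run that indexes its leader's first bag.

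Erase the edges of $J_0$, take the connected sum of the components, and split joints of large degree into paths. By subdividing auxiliary arcs and adding nodes of demand zero and arcs with bounds $[0,0]$, we can make the cells connected with three legs each, and complete the drawing to a simplicial triangulation of bounded degree. For the last step, surround each cell by a triangle, make the drawing cellular, put a collar inside each remaining face and triangulate in zigzags.

The result is a surface network with bounded parameters. It has no design arc, and only its apex arcs have costs.

*Step 4: boundary intervals.* A node outside $A$ *occurs* at a boundary joint if it is that joint or belongs to the item placed there. It *straddles* $I\subseteq Z$ if it occurs both in and outside $I$. We claim that $O(1)$ nodes straddle any boundary interval $I$.

Enlarge each vortex bag by the first bags of all its members. This is again a path decomposition, with bags of size at most $(q+1)^2$. Every vortex node that occurs in the run of $z$ lies in the enlarged bag of $z$. So a straddling vortex node lies in the enlarged bag at one of the two ends of $I$.

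The only other nodes that can straddle $I$ are the copies $v^z$, for the at most two nodes $z$ whose runs are cut by $I$. Fix such a $z$. Call a $J_0$-neighbour of $z$ *inner* or *outer* if its group lies entirely inside or outside $I$. At most two neighbours are neither. Each kind is cyclically consecutive around $z$, so splitting $z$ gives two disjoint stars. By Lemma 5, the kinds alternate $O(1)$ times around each hole.

Let $S$ consist of the bags at which they alternate, the neighbours of neither kind, and the neighbours at which the kind changes around $z$. Then $|S|=O(1)$. The set $S$ meets every vortex edge between an inner and an outer neighbour. It also meets every such edge of $J_0$, because that edge forms a face with $z$, so its ends are consecutive around $z$.

Suppose $v^z$ straddles $I$ and $v\notin S$. Then $v$ is remote in an item whose remote members have a leader $v'$ that is not of the same kind as $v$. Hence $v'\in S$. Moreover, $v$ is next to $v'$ around $z$ or lies in the first bag of $v'$. This leaves $O(1)$ choices for $v$, and proves the claim.

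*Step 5: the parts.* Apply Proposition 4. Enumerate all choices of $O(1)$ listed segments and $O(1)$ single arcs whose symmetric difference is a cut $\delta_N(W)$. Since $N$ is connected, each choice determines $W$ up to complement. The cut has $O(1)$ boundary arcs, so $W\cap Z$ is a union of $O(1)$ intervals.

Let $X$ consist of the arcs of the surface network with head in $W$, and the items placed in $W\cap Z$. Let $T$ consist of $A$, the ends of the single arcs, and the nodes that straddle $W\cap Z$. By Step 4, $|T|=O(1)$. For a solution that obeys the segments, $\partial(x|_X)(v)$ is known at every $v\notin T$:

- if $v\in W$, all arcs at $v$ are in $X$ except those leaving $W$, whose values are known;
- if $v\in V(N)\setminus W$, the only arcs of $X$ at $v$ enter $W$, and their values are known;
- any other $v$ has all or none of its arcs in $X$.

Identify the copies of each node and drop the added arcs. The contributions of auxiliary arcs cancel, so we obtain a part of the original instance, which we list.

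Each item also gives a part, with $T$ equal to $A$ plus its clique. We list these parts, those obtained by removing one item from a part above, and $(E,\emptyset,b)$.

Given $(\bar x,y)$, reroute the surface network of every processed $t$ by Proposition 4. Different reroutings change disjoint sets of arcs, none of them design arcs, and preserve the net flow of each such set at every node. So they keep the solution feasible, do not increase its cost, and do not disturb one another's parts.

For each $t$ we obtain a partition tree of $E_t$ with at most one item in each leaf. Split off that item. If it is $E_{t'}$ for a processed child, continue with the tree of $t'$. Every final leaf has at most one design arc. ■

## 5 Optimization and compact linear programming formulations

For $X\subseteq E$ and $d\in\mathbb R^V$, let $Y(X,d)$ be the set of feasible designs of the network $(V,X)$ with demands $d$. When bonds have few design arcs, a part gives rise to few such sets, whatever the size of the data.

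**Lemma 13** *Fix $k$, and suppose that $(G,F)$ has no $B_k$ minor. For a part $(X,T,d')$ with $|T|=O(1)$, the vectors $d$ that extend $d'$ can be partitioned into a short list of relatively open polyhedra, on each of which $Y(X,d)$ is constant.*

**Proof.** Let $\delta^-(S)$ denote the arcs of $X$ that enter $S$. By [Gal57], $y\in Y(X,d)$ if and only if $d(V)=0$ and

$$d(S)\le u(\delta^-(S)\setminus F)+\sum_{e\in\delta^-(S)\cap F}u_ey_e\qquad\forall S\subseteq V. \tag{8}$$

It suffices to impose (8) for the components of $(V,X)$ and for the sides of their bonds. Fewer than $k$ design arcs enter each of these sets.

For $T'\subseteq T$ and $F'\subseteq F\cap X$ with $|F'|<k$, let $\alpha(T',F')$ be the minimum of $u(\delta^-(S)\setminus F)-d'(S\setminus T)$ over all $S$ with $S\cap T=T'$ and $\delta^-(S)\cap F\subseteq F'$. This is a minimum cut problem; we ignore pairs that admit no $S$. The inequalities

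$$d(T')\le\alpha(T',F')+\sum_{e\in F'}u_ey_e \tag{9}$$

follow from (8) and imply all its necessary instances.

As $y$ varies, each inequality (9) has fewer than $2^k$ right-hand sides. Together with $d(V)=0$, they define $n^{O(1)}$ hyperplanes in dimension $|T|$. The faces of this arrangement give the partition. ■

**Proof of Theorem 1.** The negative statements are Proposition 2. In cases (i) and (ii), the class omits some $\Gamma_k$ and some $\Lambda_k$.

The problem decomposes over the blocks of $G$, because $b$ determines the net flow of each block at each of its nodes. We may therefore treat a single block. By Proposition 3 it has no large red grid minor, so Proposition 11 applies.

A *state* is a pair $(X,D)$ derived from a listed part $(X,T,d')$. For the polynomial bounds, $D$ is one of the polyhedra of Lemma 13. For the pseudo-polynomial bounds, $D$ is a single vector that extends $d'$ by integers in $[-U,U]$. There are $n^{O(1)}$ and $(nU)^{O(1)}$ states respectively. In both cases $Y(X,d)$ is the same for all $d\in D$, and we denote it by $Y(X,D)$.

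We allow two kinds of rules.

- If $X$ has at most one design arc, the state $(X,D)$ may be ended by choosing a member of $Y(X,D)$.
- The state $(X,D)$ may be split into $(X_1,D_1)$ and $(X_2,D_2)$ if $X_1,X_2$ are nonempty, partition $X$, and $(D_1+D_2)\cap D\ne\emptyset$.

Both conditions can be tested by linear programming. Starting from $(E,\{b\})$ and applying rules until every branch has ended produces a design.

Every such design is feasible. Indeed, take $d_1\in D_1$ and $d_2\in D_2$ with $d_1+d_2\in D$. Designs in $Y(X_1,D_1)$ and $Y(X_2,D_2)$ can meet these particular demands, so together they belong to $Y(X,d_1+d_2)=Y(X,D)$.

Conversely, every feasible design has an integer flow. Proposition 11 then gives a flow $x$ and a partition tree. Choosing for each set $X$ a state that contains $\partial(x|_X)$ produces that design.

Dynamic programming in order of increasing $|X|$ now solves the pure problem. With single-vector states it also solves FCN with $h$ hubs: add to each ending rule the cost of a cheapest flow on its arcs, and use $cx\le c\bar x$.

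Finally, we write the dynamic program as a linear program, as in [MRC90]. Take one nonnegative variable for each rule. The variables of the rules applied to the initial state sum to 1. For any other state, the variables of the rules applied to it have the same sum as those of the rules that produce it. Let $y_e$ be the sum of the variables of the ending rules that open $e$.

Every feasible design gives a solution of this system. Conversely, given a solution, choose rules at random from the top down, in proportion to their variables. The expected number of uses of each rule is its variable, so $y$ is the expectation of a feasible design. The system is therefore an extended formulation of $\operatorname{conv}(Y)$, of size polynomial in the number of states. ■

## 6 Conclusion

We have classified the minor-closed classes of marked networks for the pure fixed-charge flow problem. Bundles are the only obstruction to polynomial algorithms and compact formulations, and two marked grids are the only obstructions to pseudo-polynomial ones. The contrast between paths and stars is the simplest instance of the first statement.

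The main open question concerns arbitrary unit costs. The lower bounds remain valid, but Section 3 uses the fact that arcs drawn on the surface have no cost. This is what makes each price level a separate minimum cut problem. We do not know the complexity of FCN with small integer data and general costs, even on a grid whose design arcs join one extra node to the first row.

Our exponents come from the structure theorem and are far too large for computation. It would be useful to find small exponents for planar networks, and to describe in the original variables the inequalities that our formulations imply.

## References

[AFJ+25] M. Aprile, S. Fiorini, G. Joret, S. Kober, M.T. Seweryn, S. Weltge, and Y. Yuditsky. Integer programs with nearly totally unimodular matrices: the cographic case. In *Proceedings of SODA*, 2025.

[AHLN16] S. Ahmed, Q. He, S. Li, and G.L. Nemhauser. On the computational complexity of minimum-concave-cost flow in a two-dimensional grid. *SIAM Journal on Optimization*, 26, 2016.

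[AT15] D. Avis and H.R. Tiwary. On the extension complexity of combinatorial polytopes. *Mathematical Programming*, 153:95–115, 2015.

[AVV17] G. Angulo and M. Van Vyve. Fixed-charge transportation problems on trees. *Operations Research Letters*, 45:275–281, 2017.

[BCW26] M. Bentert, D. Cavallaro, and S. Wiederrecht. A dichotomy for terminal cyclability. arXiv:2611.06234, 2026.

[CDSEW09] M. Conforti, M. Di Summa, F. Eisenbrand, and L.A. Wolsey. Network formulations of mixed-integer programs. *Mathematics of Operations Research*, 34:194–209, 2009.

[CEN12] E.W. Chambers, J. Erickson, and A. Nayyeri. Homology flows, cohomology cuts. *SIAM Journal on Computing*, 41:1605–1634, 2012.

[EMV87] R.E. Erickson, C.L. Monma, and A.F. Veinott. Send-and-split method for minimum-concave-cost network flows. *Mathematics of Operations Research*, 12:634–664, 1987.

[Epp03] D. Eppstein. Dynamic generators of topologically embedded graphs. In *Proceedings of SODA*, 2003.

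[Gal57] D. Gale. A theorem on flows in networks. *Pacific Journal of Mathematics*, 7:1073–1082, 1957.

[GJS76] M.R. Garey, D.S. Johnson, and L. Stockmeyer. Some simplified NP-complete graph problems. *Theoretical Computer Science*, 1:237–267, 1976.

[GPW26] M. Gorsky, E. Protopapas, and S. Wiederrecht. Quickly excluding an annotated planar graph. arXiv:2602.06516, 2026.

[Has81] R. Hassin. Maximum flow in $(s,t)$ planar networks. *Information Processing Letters*, 13:107, 1981.

[MN95] G.L. Miller and J. Naor. Flow in planar graphs with multiple sources and sinks. *SIAM Journal on Computing*, 24:1002–1017, 1995.

[MP22] D. Marx and M. Pilipczuk. Optimal parameterized algorithms for planar facility location problems using Voronoi diagrams. *ACM Transactions on Algorithms*, 18, 2022.

[MRC90] R.K. Martin, R.L. Rardin, and B.A. Campbell. Polyhedral characterization of discrete dynamic programming. *Operations Research*, 38:127–138, 1990.

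[PTW25] E. Protopapas, D.M. Thilikos, and S. Wiederrecht. Colorful minors. arXiv:2507.10467, 2025.

[PvRW85] M.W. Padberg, T.J. van Roy, and L.A. Wolsey. Valid linear inequalities for fixed charge problems. *Operations Research*, 33:842–861, 1985.

[PVV13] S. Pokutta and M. Van Vyve. A note on the extension complexity of the knapsack polytope. *Operations Research Letters*, 41:347–350, 2013.

[VV10] M. Van Vyve. Fixed-charge transportation on a path: optimization, LP formulations and separation. CORE Discussion Paper 2010/68, Université catholique de Louvain, 2010.

[Zam26] G. Zambelli. Mixed-integer dual network problems are solvable in strongly polynomial time. arXiv:2611.14045, 2026.
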